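# A SHARP THRESHOLD FOR GLOBAL CONVERGENCE OF THE GENERALIZED GENTLEST ASCENT DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized gentlest ascent dynamics couples a reflected gradient flow with the Oja flow, and converges locally to a nondegenerate saddle point of index $k$. Its global behavior is studied here for $C^3$ energies that are strongly concave along a fixed $k$-dimensional subspace and strongly convex along the orthogonal complement. Let $\beta$ bound the off-diagonal block of the Hessian relative to the two diagonal blocks. If $\beta\le1$, then the dynamics converges exponentially from every position, when started with the negative eigenspace of the Hessian at that position. This holds for every index and every relaxation rate, and needs no upper bound on the second or third derivatives. If the Hessian is also bounded, any initial subspace at an angle less than $\frac\pi2-\frac12\arctan\beta$ from the concave subspace will do, and this angle is optimal. The threshold is sharp when the dimension is unrestricted: for every $\beta>1$ and every relaxation rate, some energy in the class has a periodic orbit.

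**Key words.** gentlest ascent dynamics, high-index saddle point, Oja flow, global convergence, sectorial matrix, periodic orbit

**MSC codes.** 37B35, 37C27, 37N30, 34D23

## 1. Introduction

Saddle points organize an energy landscape. Those of index 1 are the transition states between metastable configurations, and those of higher index appear as excited states and as unstable solutions of variational problems. They are harder to compute than minima, largely because the energy does not measure progress toward them. For the same reason, most convergence theorems for saddle search assume a good initial guess.

The gentlest ascent dynamics (GAD) of E and Zhou [4] reflects the negative gradient along an evolving direction. Given $f:\mathbb R^n\to\mathbb R$ and $1\le k<n$, Chu and Lin [2] study its generalization

$$
\begin{cases}
\dot x=-(I-2UU^\top)\nabla f(x), & x(0)=x_0,\\
\dot U=-\gamma\,(I-UU^\top)\nabla^2f(x)\,U, & U(0)=U_0,\quad U_0^\top U_0=I_k .
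\end{cases}\tag{1.1}
$$

Their system has $\gamma=1$. We allow any relaxation rate $\gamma>0$. Their main theorem [2, Theorem 4.5] gives convergence from an unspecified neighborhood of a nondegenerate index-$k$ saddle point and its negative eigenspace. They leave the global dynamics open.

The local theory has since been extended to submanifolds [6] and to Morse–Bott critical sets [9]. Shi, Zhang, Zheng, and Zhu [12, Theorem 4.2] made it quantitative. If the Hessian is $\ell$-Lipschitz and its eigenvalues have moduli in $[\mu,L]$, their basin allows a position error of order $\mu^2/(\sqrt k\,L\ell)$ and a projector error of order $\mu/L$.

The closest nonlocal result is due to Levitt and Ortner [7, Theorem 3 and Corollary 4]. When the Hessian is everywhere nonsingular of index 1 and $\|\nabla f\|$ is coercive, they prove convergence from any bounded set. However, $\gamma$ must be large and the initial direction accurate, by amounts that depend on the set and on $f$. They also construct cycling solutions near eigenvalue crossings. The nonlocal results of [13] concern a modified dynamics that starts out as a gradient flow.

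The purpose of this paper is to give a global theorem for (1.1) itself, with $\gamma$ fixed. We assume that $f\in C^3$ and that, in some fixed orthonormal basis,

$$
\nabla^2 f(x)=\begin{bmatrix}-A(x)&B(x)^\top\\ B(x)&C(x)\end{bmatrix},\qquad A,C\succeq\mu I,\qquad \|C^{-1/2}BA^{-1/2}\|\le\beta, \tag{1.2}
$$

where $\mu>0$ and $A$ is $k\times k$. The dynamics makes no use of this basis. There are two main results.

1. If (1.2) holds on $\mathbb R^n$ with $\beta\le1$, then (1.1) converges exponentially for every $\gamma>0$ and every $x_0$. The initial subspace may be chosen from an explicit set that contains the negative eigenspace of $\nabla^2f(x_0)$ (Theorem 3.4). The same theorem on a ball gives the local result of [2] with an explicit basin (Corollary 3.5).
2. For every $\beta>1$ and every $\gamma>0$, there is an energy satisfying (1.2), in some dimension, for which the position and the subspace move periodically (Theorem 4.1). The Hessian is uniformly nonsingular, so this cycling does not come from a closing spectral gap.

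Section 2 explains the threshold as a competition between two angles. Section 3 contains the convergence analysis, first for each variable separately and then for the coupled system. The periodic orbits are constructed in section 4, and examples follow in section 5.

## 2. Basic mechanism

Norms are Euclidean or spectral. Write $g=\nabla f(x)$, $H=\nabla^2f(x)$, $P=UU^\top$, and $W=I-2P$. In terms of the reflector $W$, the system (1.1) reads

$$
\dot x=-Wg,\qquad \dot W=\gamma\,(H-WHW). \tag{2.1}
$$

The double bracket system of [2] and the high-index saddle dynamics of [15] also reduce to (2.1); see [13]. Our statements about $x$ and $P$ therefore apply to them as well.

Fix an orthogonal projector $\Pi$ of rank $k$ and put $J=I-2\Pi$. Partition a symmetric matrix $H$ as in (1.2), according to $\operatorname{range}\Pi\oplus\ker\Pi$. The symmetric and skew-symmetric parts of $JH$ are

$$
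D=\begin{bmatrix}A&0\\0&C\end{bmatrix},\qquad S=\begin{bmatrix}0&-B^\top\\B&0\end{bmatrix}.
$$

**Definition 2.1.** For $\mu>0$ and $\beta\ge0$, let $\mathcal H(\mu,\beta)$ be the set of symmetric matrices with $D\succeq\mu I$ and $\|D^{-1/2}SD^{-1/2}\|\le\beta$.

This is the condition (1.2). The second requirement says that $JH$ is sectorial, or angle-bounded in the language of monotone operators [1]. It is equivalent to

$$
2|u^\top Sv|\le\beta\,(u^\top Du+v^\top Dv)\qquad\text{for all }u,v\in\mathbb R^n. \tag{2.2}
$$

In particular, $\mathcal H(\mu,\beta)$ is convex.

Let $\theta\in[0,\frac\pi2]$ be the largest principal angle between the ranges of $P$ and $\Pi$, and let $\theta_0$ be its initial value. Since $W$ and $J$ are orthogonal and $\|W-J\|=2\sin\theta$,

$$
\angle(Wv,Jv)\le2\theta\qquad\text{for all }v\ne0. \tag{2.3}
$$

Finally, put $\theta_\beta=\frac12\arctan\beta$.

If $J$ were known, one could follow the contracting flow $\dot x=-Jg$. By (2.3), the GAD deviates from this direction by at most $2\theta$. We shall see that the Oja flow drives $2\theta$ toward $[0,2\theta_\beta]$, however fast the Hessian changes. We shall also see that the contracting flow tolerates any deviation below $\frac\pi2-2\theta_\beta$. These two angles meet exactly at $\beta=1$.

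The quadratic energy with Hessian

$$
H=\begin{bmatrix}-1&\beta\\ \beta&1\end{bmatrix}\in\mathcal H(1,\beta) \tag{2.4}
$$

shows that the initial subspace must be restricted. The eigenvector $[\sin\theta_\beta,\cos\theta_\beta]^\top$ belongs to the positive eigenvalue and has $\theta=\frac\pi2-\theta_\beta$. If it is taken as $U_0$, then $U$ is constant and $\dot x=\sqrt{1+\beta^2}\,x$. The solution diverges for every $x_0\neq0$.

## 3. Convergence analysis

Our standing hypothesis is the following.

**(H)** *$\mathcal B$ is an open ball of radius $R\in(0,\infty]$ centered at a critical point $x^*$ of $f\in C^3(\mathcal B)$, and $\nabla^2f(x)\in\mathcal H(\mu,\beta)$ for all $x\in\mathcal B$.*

The map $F=J\nabla f$ has Jacobian $D+S$, so it is strongly monotone. Hence $x^*$ is the only critical point in $\mathcal B$, and for $R=\infty$ its existence is automatic.

### 3.1. The subspace

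For constant $H$ the Oja flow is well understood [14]. Part 2 of the next lemma includes a relative form of the $\tan2\theta$ theorem [3, 5]. Part 1 shows that the same bound survives arbitrary time dependence.

**Lemma 3.1.** *Let $H(t)\in\mathcal H(\mu,\beta)$ be continuous, and let $W$ solve the second equation of (2.1) with $\theta_0<\frac\pi2-\theta_\beta$.*

1. *There are $c_1,c_2>0$, depending only on $\theta_0$, $\beta$, and $\gamma\mu$, such that*
$$\theta(t)\le\max\{\theta_0,\theta_\beta\},\qquad \theta(t)\le\theta_\beta+c_1e^{-c_2t}.$$
2. *Every $H\in\mathcal H(\mu,\beta)$ has $k$ eigenvalues at most $-\mu$ and $n-k$ eigenvalues at least $\mu$. Its negative eigenspace has $\theta\le\theta_\beta$. If $H(t)\equiv H$, then $\operatorname{range}P(t)$ converges to this eigenspace.*

*Proof.* The range of $P$ is transported by the linear equation $\dot v=-\gamma H(t)v$. While $\theta<\frac\pi2$, it is the graph of a map $Z:\operatorname{range}\Pi\to\ker\Pi$ with $\sigma:=\|Z\|=\tan\theta$, and

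$$
\dot Z=-\gamma\,(CZ+ZA+B-ZB^\top Z). \tag{3.1}
$$

For $\sigma>0$, the right derivative of $\sigma$ is the maximum of $c^\top\dot Za$ over unit vectors with $Za=\sigma c$ and $Z^\top c=\sigma a$. For such a pair, (2.2) gives

$$
c^\top\dot Za=-\gamma\big[\sigma(a^\top Aa+c^\top Cc)+(1-\sigma^2)c^\top Ba\big]\le-\tfrac\gamma2(a^\top Aa+c^\top Cc)\,h(\sigma),
$$

where $h(\sigma)=2\sigma-\beta|1-\sigma^2|$. The function $h$ is positive on $(\tan\theta_\beta,\cot\theta_\beta)$ and has a simple zero at the left endpoint. On this interval the right derivative of $\sigma$ is at most $-\gamma\mu h(\sigma)$. Thus the subspace remains a graph, and part 1 follows.

The eigenvalue bounds in part 2 follow from the Courant–Fischer theorem. For constant $H$, the flow $e^{-\gamma Ht}$ carries every $k$-dimensional subspace transversal to the positive eigenspace $E_+$ toward the negative eigenspace $E_-$. The range of $\Pi$ is transversal to $E_+$, because $H$ is negative definite on it. Part 1 with $\theta_0=0$ then shows that $E_-$ has $\theta\le\theta_\beta$. Consequently $E_+$ lies within the angle $\theta_\beta$ of $\ker\Pi$, and every subspace with $\theta<\frac\pi2-\theta_\beta$ is transversal to $E_+$. ∎

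### 3.2. The position

The merit function $\|\nabla f\|$ used in [7] need not decrease when the subspace lags behind. We use instead a converse Lyapunov integral of Massera's type [10] for the flow of $-F$. Its gradient is estimated by the contraction of areas, a device familiar from higher-dimensional Bendixson criteria [8]. Let $\|u\wedge v\|$ denote the area of the parallelogram spanned by $u$ and $v$.

**Lemma 3.2.** *Under (H) there is a function $\Psi\in C^1(\mathcal B)$ such that*

$$
\frac\mu2\|x-x^*\|^2\le\Psi(x)\le\frac1{2\mu}\|F(x)\|^2, \tag{3.2}
$$

$$
|\langle\nabla\Psi(x)-F(x),\xi\rangle|\le\beta\,\|F(x)\wedge\xi\|\qquad\text{for all }\xi\in\mathbb R^n. \tag{3.3}
$$

*Proof.* Let $\varphi_s$ be the flow of $y'=-F(y)$. Since $\langle F(y),y-x^*\rangle\ge\mu\|y-x^*\|^2$, it maps each closed ball about $x^*$ in $\mathcal B$ into itself and converges to $x^*$. The vectors $u(s)=F(\varphi_s(x))$ and $v(s)=\partial_x\varphi_s(x)\xi$ both solve $z'=-(D+S)z$, where $D$ and $S$ are evaluated at $\varphi_s(x)$. Hence $\|u(s)\|\le e^{-\mu s}\|F(x)\|$ and $\|v(s)\|\le e^{-\mu s}\|\xi\|$. Define

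$$
\Psi(x)=\int_0^\infty\|u(s)\|^2\,ds .
$$

The upper bound in (3.2) is immediate. The lower bound follows by integrating

$$
-\tfrac12\tfrac{d}{ds}\|\varphi_s(x)-x^*\|^2=\langle u,\varphi_s(x)-x^*\rangle\le\|u\|^2/\mu .
$$

The exponential decay permits differentiation under the integral, so $\langle\nabla\Psi,\xi\rangle=2\int_0^\infty u^\top(D+S)v\,ds$. From $(u^\top v)'=-2u^\top Dv$ we also have $\langle F,\xi\rangle=2\int_0^\infty u^\top Dv\,ds$. Therefore

$$
\langle\nabla\Psi-F,\xi\rangle=2\int_0^\infty u^\top Sv\,ds .
$$

If $u(0)$ and $v(0)$ are linearly dependent, they remain so, and the integrand vanishes. Otherwise let $e_1,e_2$ be an orthonormal basis of $\operatorname{span}\{u(s),v(s)\}$ and put $a(s)=\|u\wedge v\|$. Then

$$
a'=-a\,(e_1^\top De_1+e_2^\top De_2),\qquad |u^\top Sv|=a\,|e_1^\top Se_2| .
$$

By (2.2), $2|u^\top Sv|\le-\beta a'$. Integration gives (3.3). ∎

### 3.3. The coupled system

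The two lemmas suffice for $\beta<1$. At $\beta=1$ we must also use the fact that both equations of (2.1) involve the same Hessian.

**Lemma 3.3.** *Let $\Gamma=\frac12(JW+WJ)$. Along any solution of (2.1),*

$$
\frac d{dt}\,g^\top\Gamma g=2(1+\gamma)\langle\Gamma g,\dot g\rangle+\gamma\,(g^\top Dg+\dot x^\top D\dot x). \tag{3.4}
$$

*Proof.* Since $\dot g=H\dot x=-HWg$, the left side equals

$$
2\langle\Gamma g,\dot g\rangle+\gamma\,g^\top J(H-WHW)g=2\langle\Gamma g,\dot g\rangle+\gamma\,g^\top Dg+\gamma\langle WJg,\dot g\rangle .
$$

Now use $WJg=2\Gamma g+J\dot x$ and $\langle J\dot x,H\dot x\rangle=\dot x^\top D\dot x$. ∎

Put

$$
\kappa(\psi)=\cos\psi-\beta\sin\psi=\frac{\cos(\psi+2\theta_\beta)}{\cos2\theta_\beta}.
$$

This function is strictly decreasing on $[0,\pi-2\theta_\beta]$ and vanishes at $\frac\pi2-2\theta_\beta$.

**Theorem 3.4.** *Assume (H) with $\beta\le1$. Let $\gamma>0$ and $x_0\in\mathcal B$, and suppose that one of the following holds:*

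* *(a) $\theta_0\le\frac\pi4-\theta_\beta$ and $\|\nabla f(x_0)\|<\mu R$;*
* *(b) $\theta_0<\frac\pi2-\theta_\beta$, $R=\infty$, and $\nabla^2f$ is bounded.*

*Then the solution of (1.1) exists for all $t\ge0$ and converges exponentially to $(x^*,U_\infty)$, where $U_\infty$ is an orthonormal basis of the negative eigenspace of $\nabla^2f(x^*)$. In case (a),*

$$
\|x(t)-x^*\|\le\frac{\|\nabla f(x_0)\|}{\mu}\,e^{-\kappa_0\mu t},\qquad \kappa_0=\kappa(2\max\{\theta_0,\theta_\beta\})\ge0 . \tag{3.5}
$$

*In particular, if $R=\infty$ and $U_0$ spans the negative eigenspace of $\nabla^2f(x_0)$, then (a) holds for every $x_0$, with $\kappa_0=(1-\beta^2)/\sqrt{1+\beta^2}$.*

*Proof.* Since $\beta\le1$, we have $\theta_\beta\le\frac\pi4-\theta_\beta$ and $\kappa(2\theta_\beta)\ge0$. The last assertion thus follows from part 2 of Lemma 3.1.

*Boundedness.* Where $g\ne0$, let $\psi=\angle(Wg,Jg)$. Taking $\xi=Wg$ in (3.3), and using (2.3) and Lemma 3.1, we obtain

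$$
\frac d{dt}\Psi(x)\le-\kappa(\psi)\|g\|^2\le-\kappa(2\theta)\|g\|^2. \tag{3.6}
$$

In case (a), this and (3.2) give $\dot\Psi\le-2\kappa_0\mu\Psi$, and hence (3.5). The position therefore stays in a compact subset of $\mathcal B$.

In case (b), Lemma 3.1 gives $\kappa(2\theta)\ge-c_3e^{-c_2t}$. If $\|\nabla^2f\|\le L$, then $\|g\|^2\le2L^2\Psi/\mu$ by (3.2). Thus $\dot\Psi\le c_4e^{-c_2t}\Psi$, and $\Psi\exp(c_4e^{-c_2t}/c_2)$ is nonincreasing.

In both cases the solution is global and bounded, and $\Psi(x(t))$ has a limit $\Psi_\infty$. The $\omega$-limit set $\Omega$ of $(x,W)$ is nonempty, compact, and invariant. On $\Omega$ we have $\Psi=\Psi_\infty$ and $\theta\le\theta_\beta$.

*The limit of the position.* Suppose that $\Psi_\infty>0$, and take a solution lying in $\Omega$. Along it, $\|g\|^2\ge2\mu\Psi_\infty$ and $\dot\Psi=0$. Then (3.6) gives $\kappa(\psi)\le0$, while $\psi\le2\theta_\beta$. This forces $\beta=1$ and $\psi\equiv\frac\pi4$.

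With $c=1/\sqrt2$, we now have $g^\top\Gamma g=c\|g\|^2$, whereas $\Gamma\succeq cI$ by (2.3). Hence $\Gamma g=cg$ at all times, and (3.4) reduces to

$$
c\,\frac d{dt}\|g\|^2=-(g^\top Dg+\dot x^\top D\dot x)\le-2\mu\|g\|^2 .
$$

This contradicts the lower bound on $\|g\|$. Thus $\Psi_\infty=0$ and $x(t)\to x^*$.

*The subspace and the rate.* On $\Omega$ the Hessian equals $H_*=\nabla^2f(x^*)$. Let $W_*$ be the reflector associated with its negative eigenspace. By part 2 of Lemma 3.1, every solution in $\Omega$ tends to $(x^*,W_*)$, so this point belongs to $\Omega$.

We linearize there as in [2], using graph coordinates for the spectral splitting $H_*=\operatorname{diag}(-A_*,C_*)$. The Jacobian is block triangular, because $\nabla f(x^*)=0$. By (3.1), its diagonal blocks are $-\operatorname{diag}(A_*,C_*)$ and $Z\mapsto-\gamma(C_*Z+ZA_*)$, and both are negative definite. The equilibrium is therefore exponentially stable. Since it lies in $\Omega$, the solution $(x,W)$ converges to it exponentially. Finally, $\|\dot U\|=\gamma\|(I-P)HP\|$ decays exponentially, so $U(t)$ converges exponentially too. ∎

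The example (2.4) shows that the angle in (b) cannot be enlarged for any $\beta\le1$. For $k\ge2$ the limiting basis $U_\infty$ depends on the initial data, since every orthonormal basis of the negative eigenspace gives an equilibrium.

Hypothesis (H) holds near every nondegenerate saddle point, which gives the following explicit form of the local theorem.

**Corollary 3.5.** *Let $H_*$ be symmetric, with $k$ negative eigenvalues and all eigenvalues of modulus at least $\nu>0$. Let $\Pi$ project onto its negative eigenspace.*

1. *Every symmetric $H$ with $\|H-H_*\|\le\nu/\sqrt2$ belongs to $\mathcal H\big((1-\tfrac1{\sqrt2})\nu,\,1\big)$.*
2. *Suppose that $H_*=\nabla^2f(x^*)$ at a critical point of $f\in C^3$, and that $\nabla^2f$ is $\ell$-Lipschitz on the ball $\mathcal B$ of radius $\nu/(\sqrt2\,\ell)$ about $x^*$. Then the conclusion of Theorem 3.4 holds for every $\gamma>0$ whenever*
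$$x_0\in\mathcal B,\qquad\|\nabla f(x_0)\|<\frac{\sqrt2-1}{2}\,\frac{\nu^2}{\ell},\qquad\theta_0\le\frac\pi8 .$$

*Proof.* Put $E=H-H_*$. Clearly $D\succeq(\nu-\|E\|)I$. For $a\in\operatorname{range}\Pi$ and $c\in\ker\Pi$ with $\|a\|^2+\|c\|^2=1$,

$$
a^\top Aa+c^\top Cc+2c^\top Ba\ge\nu+a^\top E(c-a)+c^\top E(c+a)\ge\nu-\sqrt2\,\|E\|\ge0 .
$$

The same holds with $-a$ in place of $a$, so $\|C^{-1/2}BA^{-1/2}\|\le1$. Part 2 is then case (a) of Theorem 3.4. ∎

These conditions involve neither $k$ nor the norm of the Hessian, in contrast to those of [12].

In the plane, Lemma 3.3 alone gives convergence, with no restriction on the off-diagonal entry.

**Proposition 3.6.** *Let $n=2$, $k=1$, and $f\in C^3(\mathbb R^2)$, with $D\succeq\mu I$ everywhere. If $\theta_0<\frac\pi4$, then for all $x_0$ and all $t\geq0$,*

$$
\mu\|x(t)-x^*\|\le\|\nabla f(x(t))\|\le(\cos2\theta_0)^{-1/(2\gamma)}\,\|\nabla f(x_0)\|\,e^{-\mu t}.
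$$

*Proof.* The first inequality follows from the strong monotonicity of $F$. We may assume $x_0\ne x^*$, so that $g$ never vanishes. Here $JW$ is a rotation, and $\Gamma=cI$ with $c=\cos2\theta\le1$. By (3.4),

$$
\frac d{dt}\big(c\|g\|^{-2\gamma}\big)=\gamma\|g\|^{-2\gamma-2}(g^\top Dg+\dot x^\top D\dot x)\ge2\gamma\mu\,c\|g\|^{-2\gamma}.
$$

Integrating and using $c\le1$ gives the second inequality, which also yields global existence. ∎

## 4. Periodic orbits beyond the threshold

If $P$ is replaced by the exact negative spectral projector, as in the hybrid scheme of [2], the computation in [7, Theorem 2] gives $\frac d{dt}\|g\|^2\le-2\mu\|g\|^2$ for every $\beta$. Together with Proposition 3.6, this might suggest that the condition $\beta\le1$ is unnecessary, at least for large $\gamma$. We show that it cannot be relaxed.

**Theorem 4.1.** *Let $\beta>1$ and $\gamma>0$. There exist $k\ge1$, $\mu>0$, and $f\in C^\infty(\mathbb R^{2k})$, quadratic outside a compact set, such that $\nabla^2f(x)\in\mathcal H(\mu,\beta)$ for all $x$ and (2.1) has a periodic solution with $x(t)$ nonconstant and $\theta(t)<\theta_\beta$.*

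This solution satisfies every hypothesis of Theorem 3.4(b) except $\beta\le1$. Like the planar cycles in [7], it will rotate rigidly, which reduces the construction to a matrix problem.

### 4.1. A matrix problem

In this section operators are bounded, spaces are complex Hilbert spaces, and a star denotes the adjoint. Put $\operatorname{Re}N=(N+N^*)/2$, $\operatorname{Im}N=(N-N^*)/(2i)$, and $\zeta=e^{i\pi/4}$.

Call $N$ *sectorial* if both operators $\beta\operatorname{Re}N\pm\operatorname{Im}N$ are uniformly positive definite. This property is preserved by congruences, compressions, and small perturbations. The scalars $\zeta$ and $\bar\zeta$ are sectorial precisely because $\beta>1$.

A triple $(O,K,g)$ with $K=K^*$ and $g\ne0$ is *admissible* if there is an operator $T$ such that

$$
2\gamma\operatorname{Im}T=K-O^*KO,\qquad Tg=-iKg,\qquad O^*T\text{ is sectorial}. \tag{4.1}
$$

Eventually $O$ will encode the reflector, $iK$ will generate the rotation, and $TO^*$ will encode the Hessian. For this $O$ must be unitary, but we postpone that requirement. For invertible $X$, the conditions (4.1) are preserved by

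$$
(O,K,g,T)\mapsto(XOX^{-1},\,X^{-*}KX^{-1},\,Xg,\,X^{-*}TX^{-1}). \tag{4.2}
$$

Taking the imaginary part of $g^*Tg$ in (4.1) gives the balance condition

$$
(Og)^*K(Og)=(1+2\gamma)\,g^*Kg. \tag{4.3}
$$

This is the only obstruction to solving the two equations in (4.1).

**Lemma 4.2.** *Let $(O,K,g)$ satisfy (4.3), and let $T_0$ satisfy the two equations in (4.1) up to errors of norm at most $\epsilon$. Then they have an exact solution $T$ with $\|T-T_0\|\le c\epsilon$, where $c$ depends only on $\gamma$ and a lower bound for $\|g\|$.*

*Proof.* Put $T_1=\operatorname{Re}T_0+\frac i{2\gamma}(K-O^*KO)$ and $r=-iKg-T_1g$. By (4.3), $g^*r$ is real. The operator

$$
\frac{rg^*+gr^*}{\|g\|^2}-\frac{(g^*r)\,gg^*}{\|g\|^4} \tag{4.4}
$$

is therefore Hermitian and maps $g$ to $r$. Its norm is at most $3\|r\|/\|g\|$. Adding it to $T_1$ gives $T$. ∎

### 4.2. Solution of the matrix problem

We start from a $3\times3$ solution in which $O$ is far from unitary. Let $e$ denote the first coordinate vector.

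**Lemma 4.3.** *For all small $\varepsilon>0$ there is an admissible triple on $\mathbb C\oplus\mathbb C^2$ with $O=\zeta(1\oplus V_0)$, where $V_0$ has the eigenvalues $\varepsilon$ and $\varepsilon/2$, such that*

$$
e^*g=1,\qquad KOg=-\zeta e,\qquad g\text{ and }Og\text{ are linearly independent}. \tag{4.5}
$$

*Proof.* Let $\Delta=\begin{bmatrix}1&s\\0&2\end{bmatrix}$, where $\gamma(1+\gamma)s^2=2(1+2\gamma)^2$. Then $(1+\gamma)\Delta+\gamma\Delta^\top$ is singular. Let $c$ be a real unit vector in its kernel, and define

$$
\Lambda=\varepsilon^{-1}\Delta+(1+2\gamma)^{-1}I,\qquad\widehat K=\gamma(\Lambda+\Lambda^\top),\qquad V_0=\varepsilon\Delta^{-\top},\qquad b=(I-V_0)^{-1}c,
$$

$$
V=1\oplus V_0,\qquad g=\begin{bmatrix}1\\b\end{bmatrix},\qquad Y=[-V_0b,\ I],\qquad Y_0=[-b,\ I].
$$

These satisfy

$$
(\Lambda+\widehat K)c=c,\qquad Yg=c,\qquad Y_0g=0,\qquad YV=V_0Y_0. \tag{4.6}
$$

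For $\eta>0$ put $O=\zeta V$, $K=-ee^\top+Y^\top\widehat KY$, and

$$
T=\eta Y_0^\top Y_0+i\Big(Y^\top\Lambda Y+ec^\top Y-Y^\top ce^\top-\frac1{2\gamma}Y_0^\top V_0^\top\widehat KV_0Y_0\Big).
$$

By (4.6),

$$
2\gamma\operatorname{Im}T=Y^\top\widehat KY-Y_0^\top V_0^\top\widehat KV_0Y_0=K-O^*KO,
$$

$$
Tg=i(e-Y^\top\widehat Kc)=-iKg,\qquad KVg=-e .
$$

The vectors $g$ and $Vg$ are distinct and both have first coordinate 1, so (4.5) holds.

As $\varepsilon\to0$, we have $V\to ee^\top$, $Y\to[0,I]$, $Y_0\to[-c,I]$, $V_0^\top\Lambda\to I$, and $V_0^\top\widehat KV_0\to0$. Using $V^\top Y^\top=Y_0^\top V_0^\top$, we find

$$
O^*T\longrightarrow\bar\zeta\begin{bmatrix}\eta&-\eta c^\top\\0&iI\end{bmatrix}.
$$

After congruence by $\operatorname{diag}(\eta^{-1/2},1,1)$, this limit tends to the sectorial matrix $\operatorname{diag}(\bar\zeta,\zeta,\zeta)$ as $\eta\to0$. It suffices to fix $\eta$ small and then take $\varepsilon$ small. ∎

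The small eigenvalues of $O$ must now be removed. We use the fact that a large triangular Toeplitz matrix has approximate eigenvalues far from its spectrum [11].

**Lemma 4.4.** *There are finite-dimensional admissible triples with $O$ unitary, $\|g\|=1$, $KOg=-Og$, and $\|O-\zeta I\|$ arbitrarily small.*

*Proof.* Fix a triple from Lemma 4.3 with $\varepsilon<1$.

*Step 1: embedding.* Choose $\delta>0$ with $\frac\pi4+\frac{\delta\pi}2<\arctan\beta$, and put

$$
\phi(z)=\Big(\frac{1-\rho z}{1+\rho z}\Big)^{\delta},
$$

where $\rho\in(0,1)$ is so close to 1 that $\phi(1)<\varepsilon/2$. On the closed unit disc, $\phi$ is analytic and nonzero, with $|\arg\phi|<\delta\pi/2$. Since $\phi(0)=1$, it takes the values $\varepsilon$ and $\varepsilon/2$ at some points $z_1,z_2\in(0,1)$.

Let $\Sigma$ be the backward shift on $\ell^2$, and put $V_1=\phi(\Sigma)$. For $u\in\ell^2$,

$$
u^*V_1u=\frac1{2\pi}\int_0^{2\pi}\phi(e^{-it})\Big|\sum_ju_je^{ijt}\Big|^2dt .
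$$

Hence $\bar\zeta V_1^*$ is sectorial.

The operator $Q=(\Sigma-z_1)(\Sigma-z_2)$ commutes with $V_1$. It is onto, because $(\Sigma-z_j)\Sigma^*=I-z_j\Sigma^*$ is invertible. Its kernel $\mathcal N$ is spanned by the sequences $(z_j^l)_{l\ge0}$, which are eigenvectors of $V_1$ for $\varepsilon$ and $\varepsilon/2$. So $V_1|_{\mathcal N}$ is similar to $V_0$. By (4.2) with $X=1\oplus X_0$, we may move our triple to

$$
\mathcal X_0=\mathbb C\oplus\mathcal N\subset\mathcal X=\mathbb C\oplus\ell^2 .
$$

This preserves (4.5), and $O$ becomes the restriction of $\zeta(1\oplus V_1)$. We now write $O$ for the latter operator.

Extend $K$ and $T$ by zero on $\mathcal X_0^\perp$. Conditions (4.3) and (4.5) still hold. Apply the construction of Lemma 4.2 to obtain the two equations of (4.1) on $\mathcal X$. Since $\mathcal X_0$ is $O$-invariant, the operator $T_1$ of that construction compresses to the old $T$ on $\mathcal X_0$, and $r\perp\mathcal X_0$. The compression of $O^*T$ to $\mathcal X_0$ is thus unchanged, and it is sectorial.

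Next add $\lambda(0\oplus Q^*Q)$ to $T$. This term is Hermitian and annihilates $g$, so both equations persist. It adds $\lambda(0\oplus Q^*\bar\zeta V_1^*Q)$ to $O^*T$. The two quadratic forms that define sectoriality are bounded and are positive definite on $\mathcal X_0$. Each gains at least $\lambda c'\operatorname{dist}(u,\mathcal X_0)^2$ at a vector $u$, with $c'>0$, because $Q$ is bounded below on $\mathcal N^\perp$. For large $\lambda$ both are uniformly positive definite on $\mathcal X$. We have thus obtained an admissible triple on $\mathcal X$ satisfying (4.5).

*Step 2: truncation.* The span of the first $m$ coordinate vectors of $\mathcal X$ is $O$-invariant. The restriction of $O$ to it is triangular, with all diagonal entries equal to $\zeta$. Let $K_m$ and $T_m$ be the compressions of $K$ and $T$, and let $g_m$ be the truncation of $g$. By invariance, the first equation of (4.1) remains exact, and sectoriality holds uniformly in $m$. The second equation, (4.3), and $KOg=-\zeta e$ hold up to $o(1)$ as $m\to\infty$.

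Move each diagonal entry of the restriction, except the first, by at most $1/m$ so that the entries become distinct points of the unit circle. Call the result $O_m$. There is an invertible $X_m=1\oplus X_m'$ such that $X_mO_mX_m^{-1}$ is diagonal and unitary. By scaling $X_m'$, we may assume $\|X_m'\|\le1/m$. Put $G_m=X_m^*X_m$ and $v_m=O_mg_m$. Then $G_mv_m=\zeta e+o(1)$, and so

$$
(K_m+G_m)v_m=o(1).
$$

Since $K_m+G_m$ is Hermitian, a correction of $K_m$ of the form (4.4) and of size $o(1)$ gives $K_mv_m=-G_mv_m$ exactly.

By (4.5), the component $y_m$ of $g_m$ orthogonal to $v_m$ is bounded away from zero. Adding a real $o(1)$ multiple of $y_my_m^*$ to $K_m$ therefore restores (4.3) for $(O_m,K_m,g_m)$, without changing $K_mv_m$. By Lemma 4.2, this triple is admissible for large $m$.

Finally, apply (4.2) with $X=X_m$ and normalize $g$. The relation $K_mv_m=-G_mv_m$ becomes $KOg=-Og$, and the new $O$ is unitary with $\|O-\zeta I\|\le1/m$. ∎

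One more perturbation makes the rotation periodic and lets $g$ come from a quadratic energy.

**Lemma 4.5.** *On some $\mathbb C^m$ there are sectorial matrices $O$, $M$, and $M_0$ with $O$ unitary, a Hermitian matrix $K$ with rational eigenvalues, and a vector $q$ with no zero coordinate in an eigenbasis of $K$, such that*

$$
[K,M_0]=0,\quad iKq=-OM_0q\neq0,\quad(M-M_0)Kq=0,\quad i[K,O]=\gamma(M^*-OMO). \tag{4.7}
$$

*Proof.* Take a triple from Lemma 4.4 and put $v=Og$. Since $i\bar\zeta=\zeta$, we may assume that both $O$ and the scalar $iv^*g$ are sectorial. Fix an orthonormal eigenbasis of $K$ that contains $v$.

By (4.3), $g^*Kg=-1/(1+2\gamma)\ne-1$. As $v^*g\ne0$, the vector $g$ is not an eigenvector of $K$. In any small cap around $g$ on the unit sphere, the Rayleigh quotient of $K$ therefore takes values on both sides of $-1/(1+2\gamma)$. The vectors in the cap with no zero coordinate form a dense, open, connected set, since the coordinate hyperplanes have real codimension two. Fix a path in this set whose endpoints have Rayleigh quotients on opposite sides of $-1/(1+2\gamma)$.

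Let $K'$ be close to $K$, with the same eigenbasis, rational eigenvalues, and $K'v=-v$. For $g'$ on the path and $\tau>0$, put

$$
q=\varrho\big(-iv+\tau(I-vv^*)g'\big),\qquad v'=-iK'q,
$$

where $\varrho>0$ is chosen so that $\|v'\|=1$. As $\tau\to0$, we have $v'\to v$ uniformly on the path. For small $\tau$ and $\|K'-K\|$, the intermediate value theorem thus gives a $g'$ with

$$
v'^*K'v'=(1+2\gamma)\,g'^*K'g' .
$$

The unit vectors $Og'$ and $v'$ are close, so there is a unitary $O'$ near $O$ with $O'g'=v'$. If the cap, $\tau$, and $\|K'-K\|$ are small enough, then $O'$ and $iv^*g'$ are sectorial, and $(O',K',g')$ is admissible by Lemma 4.2. Let $T$ be the corresponding operator, and define

$$
M=TO'^*,\qquad M_0=\varrho^{-1}\big(i(v^*g')\,vv^*+\tau^{-1}(I-vv^*)\big).
$$

The matrix $M$ is unitarily similar to $O'^*T$, and $M_0$ is normal with sectorial eigenvalues, so both are sectorial. Moreover, $M_0$ commutes with $K'$, we have $M_0q=g'$, and $q$ has no zero coordinate.

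Drop the primes on $O$, $K$, and $g$. Then $iKq=-Og=-OM_0q$, and

$$
M(iKq)=-Tg=iKg=M_0(iKq).
$$

The first equation of (4.1) reads $\gamma(T^*-T)=i(O^*KO-K)$. Multiplying it by $O$ on the left gives the last relation in (4.7). ∎

### 4.3. Construction of the energy

*Proof of Theorem 4.1.* Identify $\mathbb C^m\times\mathbb C^m$ with $\mathbb R^{2k}$, where $k=2m$. For a complex matrix $N$ put

$$
H_N=\begin{bmatrix}0&N\\N^*&0\end{bmatrix},
$$

and take $J=H_I$. Let $\mathcal H^\circ$ be the open convex set of real symmetric matrices with $D\succ0$ and $\|D^{-1/2}SD^{-1/2}\|<\beta$. Since $JH_N=\operatorname{diag}(N^*,N)$, we have $H_N\in\mathcal H^\circ$ whenever $N$ is sectorial.

With the data of Lemma 4.5, let $\Phi(t)=\operatorname{diag}(e^{itK},e^{itK})$. This group is orthogonal and periodic, and it commutes with $J$ and $H_{M_0}$. Define

$$
x(t)=\Phi(t)\begin{bmatrix}0\\q\end{bmatrix},\qquad W(t)=\Phi(t)H_{O^*}\Phi(t)^*,\qquad H(t)=\Phi(t)H_M\Phi(t)^*\in\mathcal H^\circ .
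$$

Each $W(t)$ is a reflector whose negative eigenspace has real dimension $k$. Also $\|W-J\|=\|O-I\|$, and the eigenvalues of $O$ have arguments in $(-2\theta_\beta,2\theta_\beta)$. Hence $\theta<\theta_\beta$. The relations (4.7) say that

$$
\dot x=-WH_{M_0}x,\qquad\dot W=\gamma(H-WHW),\qquad(H-H_{M_0})\dot x=0 . \tag{4.8}
$$

It remains to find $f$ with gradient $H_{M_0}x(t)$ and Hessian $H(t)$ at $x(t)$.

Because $q$ has no zero coordinate, $x(t)=x(0)$ only when $\Phi(t)=I$. The orbit is therefore a smoothly embedded circle $\mathcal C$, and $E=H-H_{M_0}$ is a smooth function on $\mathcal C$. In a tubular neighborhood of $\mathcal C$, let $p(x)$ be the nearest point of $\mathcal C$, and set

$$
\xi=x-p(x),\qquad r=\|\xi\|,\qquad h(x)=\tfrac12\,\xi^\top E(p(x))\,\xi .
$$

On $\mathcal C$ the Jacobian of $\xi$ is the projector onto the normal space, and $E$ annihilates the tangent by (4.8). It follows that

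$$
h=O(r^2),\qquad\nabla h=O(r),\qquad\nabla^2h=E(p(x))+O(r).
$$

We use the standard logarithmic cutoff. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. For small $d>0$, put $\chi=\chi_0(\log r/\log d)$. Then $\chi=1$ for $r\le d^2$, $\chi=0$ for $r\ge d$, and $\|\nabla^j\chi\|=O(r^{-j}/|\log d|)$ for $j=1,2$. The function

$$
f(x)=\tfrac12\langle x,H_{M_0}x\rangle+\chi(x)h(x)
$$

is smooth, is quadratic outside the tube, and has the required gradient and Hessian on $\mathcal C$. Inside the tube,

$$
\nabla^2f=H_{M_0}+\chi E(p(x))+O\big(d+1/|\log d|\big).
$$

By convexity, the matrices $H_{M_0}+sE(p)$ with $s\in[0,1]$ and $p\in\mathcal C$ form a compact subset of $\mathcal H^\circ$. For small $d$, all Hessians of $f$ therefore lie in $\mathcal H(\mu,\beta)$ for some $\mu>0$. By (4.8), $(x(t),W(t))$ is a periodic solution of (2.1). ∎

## 5. Examples

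*Example 1.* Suppose that, after an orthogonal change of variables,

$$
f(y,z)=f_+(z)-f_-(y)+z^\top By,
$$

where $f_\pm\in C^3$, $\nabla^2f_-\succeq aI$, and $\nabla^2f_+\succeq cI$ with $a,c>0$. If $\|B\|^2\le ac$, then (H) holds with $R=\infty$ and $\beta\le1$. By Theorem 3.4, the GAD converges from every position when started with the negative eigenspace there. The functions $f_\pm$ may grow arbitrarily fast.

*Example 2.* A discretized semilinear elliptic problem has an energy of the form $f(u)=\frac12u^\top L_hu-\sum_jG(u_j)$, with $L_h$ symmetric and $G\in C^3$. Let $\lambda$ lie between the $k$th and $(k+1)$st eigenvalues of $L_h$, at distance $\nu>0$ from the spectrum. Suppose that $|G''-\lambda|\le\nu/\sqrt2$ everywhere. Part 1 of Corollary 3.5 applies with $H_*=L_h-\lambda I$. Theorem 3.4(b) then gives convergence from every $u_0$, provided that $U_0$ makes an angle less than $3\pi/8$ with the span of the first $k$ eigenvectors of $L_h$. These conditions do not involve $\|L_h\|$, which grows under mesh refinement.

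## 6. Conclusion

For energies satisfying (1.2) with $\beta\le1$, the local convergence theorem of Chu and Lin extends to all initial positions and an explicit range of initial subspaces, with no separation of time scales. For every $\beta>1$ and every relaxation rate, including $\gamma=1$, this extension fails because of periodic orbits. The dimension of the counterexample depends on $\beta$ and $\gamma$, and in the plane no restriction on $\beta$ is needed when $\theta_0<\pi/4$. The exact threshold in a fixed dimension $n\ge3$ remains open.
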